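# ON THE NUMBER OF HESSIANS NEEDED TO MAXIMIZE A SUM OF ROOTS OR LOGARITHMS ON A SIMPLEX

Claude

*Autonomous unpublished manuscript*

**1.** Every variant of Newton's method alternates two operations. It evaluates the gradient $\nabla f$ and the matrix $\mathbf F=-\nabla^2f$ at some points, and it obtains new points from an auxiliary problem built from these values. We shall ask how many evaluations are needed to maximize

$$f(p)=\sum_{h=1}^H w_h\,\varphi(a_h^Tp),\qquad w_h>0,\quad a_h\ge0, \tag{1}$$

on the simplex $\mathscr P=\{p\in E_J: p\ge0,\ \sum p_j=1\}$, where $\varphi$ is a root or the logarithm. The square root gives Hájek's problem of sample allocation [5]. The logarithm gives the likelihood of mixture proportions, and also the problems of log-optimal investment and emission tomography. The number $H$ of strata or observations may be arbitrarily larger than $J$, and each evaluation is a pass through all of them.

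Žáčková [14] proved that Hájek's adaptation of Newton's method converges for $J=2$ and positive coefficients, and showed that it can stop at a wrong point for $J=3$. Later variants include sequential quadratic programming [6] and a cubically regularized method [12], whose global estimate involves $H$. Among estimates independent of the data, the multiplicative gradient method reaches accuracy $\varepsilon$ in $O(\varepsilon^{-1}\log J)$ steps [13]. For high accuracy, the best published estimate known to us is the $O(J^{1/2}\log(J/\varepsilon))$ Newton steps of the path-following method [8], which applies because $f$ is compatible with the logarithmic barrier of the orthant.

We shall prove that, for $\varepsilon=J^{-c}$ with fixed $c\ge2$, the right exponent of $J$ is $\frac14$. A randomized method attains it with gradients and Hess matrices. No method improves on it, even with derivatives of any fixed higher order. In both statements the derivatives are supplied with polynomially small errors, and only evaluations are counted. In particular, we do not claim that our auxiliary problems can be solved quickly. The results are stated in Sect. 2. The method is derived in Sect. 3–5 and analysed in Sect. 6. The lower bound is proved in Sect. 7.

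Several ingredients are borrowed. Averaging combined with predicted gradients comes from online learning [3], [10]. Counting a few exceptionally large steps separately is the idea of width reduction, which gives cube-root estimates for flows and regression [2], [4]. The lower bound combines the classical quadratic chain [7] with matching of moments and pointer chasing [9]. The second-order lower bounds of [1] concern general smooth convex functions rather than those of the form (1).

**2.** Write $|x|=\sum x_j$ and $\mathbf 1=(1,\dots,1)^T$. Inequalities, minima, quotients and exponentials of vectors are meant componentwise. We assume throughout:

(A) The number $\nu\in(0,1]$ is fixed, $\varphi(1)=0$ and $\varphi'(s)=s^{-\nu}$. The vectors $a_h$ are nonzero, $J\ge2$, and $H$ is arbitrary.

(B) The weights are normalized by $\sum_hw_h(a_h^Tp^\circ)^{1-\nu}=1$, where $p^\circ=\mathbf 1/J$.

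Let $p^*$ maximize $f$ on $\mathscr P$. A point $p\in\mathscr P$ is *$\varepsilon$-optimal* if $f(p^*)-f(p)\le\varepsilon$. For $\nu=\frac12$ this implies relative accuracy $\varepsilon$ in Hájek's sum of roots. For $\nu=1$ it means accuracy $\varepsilon$ in the mean log-likelihood.

An *evaluation of order $q$* at a point of $\mathscr P$ returns all partial derivatives of $f$ of orders $0,\dots,q$. Each may carry an arbitrary absolute error not exceeding a given *tolerance*. A *method* knows $J$, $\nu$ and $\varepsilon$, and learns about $f$ through evaluations only. It may choose the points adaptively and at random, and it may perform any computation between evaluations.

**Theorem 1.** *For every $\delta>0$ there are constants $C,K$, depending on $\delta$ and $\nu$ only, with the following property. For all $J$ and $0<\varepsilon\le1$ there is a randomized method which uses at most*

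$$C\,J^{1/4}(J/\varepsilon)^\delta$$

*evaluations of order 2 with tolerance $(\varepsilon/J)^K$ and which, for every $f$ satisfying* (A), (B), *finds an $\varepsilon$-optimal point with probability at least $\frac23$.*

**Theorem 2.** *Let $\delta,K>0$ and the order $q$ be fixed, and let $J$ be sufficiently large. Suppose that a method using evaluations of order $q$ with tolerance $J^{-K}$ finds a $J^{-2}$-optimal point with probability at least $\frac23$, for every $f$ satisfying* (A), (B) *and all admissible errors. Then it uses more than $J^{1/4-\delta}$ evaluations in the worst case. This remains true if all $a_h$ are required to be strictly positive.*

Thus, for fixed $\delta>0$, $c\ge2$, $q\ge2$ and every sufficiently large fixed $K$, the optimal number of evaluations for accuracy $J^{-c}$ and tolerance $J^{-K}$ lies between $J^{1/4-\delta}$ and $J^{1/4+\delta}$ for large $J$.

**3.** We first reduce Theorem 1 to a single phase. Put

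$$\theta=\frac{\nu}{24}\Big(1+\frac6\nu\Big)^{-2},\qquad Z=\max\{Z_0,(J/\varepsilon)^{\delta/18}\},$$

$$T=\lceil J^{1/4}Z^{16}\rceil,\qquad W=TZ^{-6},\qquad M=4JZ^2/\theta .$$

We shall also use an integer $m$. First $m$, and then $Z_0$, is chosen sufficiently large in terms of $\delta$ and $\nu$. Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $\delta,\nu,m$, but not on $Z_0$. In particular, $\log M$, $\log T$ and $\log(J/\varepsilon)$ are $\lesssim Z$. The tolerance will be at most $Z^{-m}$, which holds for large $K$.

Let $f_0(x)=f(x)-|x|$ on the nonnegative orthant. We have $\frac{d}{dt}f_0(tp^*)=\varkappa t^{-\nu}-1$, where $\varkappa=\sum w_h(a_h^Tp^*)^{1-\nu}\in[1,J]$. Hence $f_0$ attains its maximum at $y=\varkappa^{1/\nu}p^*$, and for $x>0$

$$\Gamma(x):=f_0(y)-f_0(x)=\big[f_0(y)-f_0(|x|p^*)\big]+|x|^{1-\nu}\big[f(p^*)-f(x/|x|)\big]. \tag{2}$$

Both brackets are nonnegative. For $\eta>0$ put $\mu=\eta/(JZ^2)$ and

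$$\Phi(x)=\nabla f_0(x)^T(y-x)+\mu\sum_jy_j/x_j .$$

Concavity gives $\Phi\ge\Gamma$. Both functions are convex in $x$, since $s^{-\nu}$ and $-s^{1-\nu}$ are convex. Call $x>0$ *$\eta$-good* if $\Gamma(x)\le\eta$ and $\Phi(x)\le4\eta/\theta$.

**Lemma 1.** *Let $\varepsilon/Z\le\eta\le J^{1+1/\nu}$. From an $\eta$-good point one can obtain, by $O(T\log T)$ evaluations, a point which is $(1-\theta/4)\eta$-good except with probability $O(Z^{-3})$.*

Proof of Theorem 1, assuming Lemma 1. By (B), $\nabla f(p^\circ)\le J\mathbf 1$. The point $x=J^{1/\nu}\mathbf 1$ therefore satisfies $\nabla f_0(x)\le0$ and $\sum y_j/x_j\le1$, so it is $\eta$-good for $\eta=|x|=J^{1+1/\nu}$. After $O(Z)$ phases we reach $\eta\le\varepsilon/Z$, except with probability $O(Z^{-2})$. The first bracket in (2) then forces $|x|\ge\frac12$, and the second shows that $x/|x|$ is $\varepsilon$-optimal. The number of evaluations is $O(TZ^2)=O(J^{1/4}Z^{18})$. ∎

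In Sect. 3–6 we prove Lemma 1. Rescale the variables so that the given $\eta$-good point becomes $\mathbf 1$. Rescale the $a_h$ so that $a_h^T\mathbf 1=1$, absorbing the factors into the $w_h$. We keep the same letters. Then $f$ still has the form (1) up to a constant, and $f_0-f$ is a known linear function. Put $u_h=a_h^Ty$. Since

$$\Phi(\mathbf 1)-\Gamma(\mathbf 1)=\sum_hw_h\big(u_h-1-\varphi(u_h)\big)+\mu|y|,$$

we have

$$|y|\le M,\qquad \sum_{u_h\ge2}w_hu_h\lesssim\eta . \tag{3}$$

Further, $2f(\frac{\mathbf 1+x}2)-f(\mathbf 1)-f(x)\le\Gamma(\mathbf 1)+\Gamma(x)$, so Taylor's formula gives

$$\sum_hw_h(a_h^Tx)^{-1-\nu}(a_h^Tx-1)^2\lesssim\eta+\Gamma(x)\qquad\text{for }x\ge\tfrac12\mathbf 1 . \tag{4}$$

By (2), the coordinate sum of the given point before rescaling is at most a fixed power of $J$. Hence the new $\sum w_h$, as well as $J,T,M,\eta,1/\eta$, are $O(Z^{c})$ with $c$ independent of $m$. We shall evaluate only at points $x\ge\frac12\mathbf 1$. By homogeneity, such an evaluation follows from one on $\mathscr P$, with errors multiplied by at most $O(Z^c)$.

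We call a quantity *negligible* if it is $O(Z^{c'-m})$ with $c'$ independent of $m$. For large $m$, all such quantities below are absorbed in the other terms. The errors of evaluation are negligible, and we shall indicate where they enter.

For a vector $r\ge0$, the following matrix costs $m$ evaluations:

$$\mathbf F[r]=\sum_{l=1}^m(-1)^{l-1}\binom ml\mathbf F(\mathbf 1+lr/Z)=\nu\sum_hw_h\,\omega(a_h^Tr)\,a_ha_h^T .$$

Here $\omega=1-\psi$ and $\psi(v)=\mathsf E(1-e^{-Xv/Z})^m$, where $X$ has the gamma distribution with $\mathsf Ee^{-sX}=(1+s)^{-1-\nu}$. The function $\psi$ is increasing, with values in $[0,1]$, and

$$\psi(v)\asymp\min\{1,(v/Z)^m\},\qquad(1+v/Z)^{-1-\nu}\le\omega(v)\le m(1+v/Z)^{-1-\nu}. \tag{5}$$

Consequently

$$v\omega(v)\le mZ\quad(v\ge0),\qquad(1-3\theta)v^{-1-\nu}\le\omega(v)\le mZ^2v^{-1-\nu}\quad(v\ge1-\theta). \tag{6}$$

So $\mathbf F[r]$ retains, almost exactly, those terms of $\mathbf F(\mathbf 1)$ for which $a_h^Tr=O(1)$, and suppresses those for which $a_h^Tr$ is very large.

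**4.** Newton's quadratic model is too pessimistic when a variable grows by a large factor, because the terms dominated by that variable lose their curvature. We therefore test beforehand what remains of each column of $\mathbf F$ when its variable is large. The variables are tested in random groups.

Put $\Omega=\eta/T^2$. Initially let $\mathscr U=\{1,\dots,J\}$, and $s_i=1$, $r^i=0$ for all $i$. For $s=2,4,8,\dots$, as long as $s\le T$, perform the following round.

a) Assign each $i\in\mathscr U$ independently and uniformly to one of $T$ groups.

b) For each group evaluate $\mathbf F[r]$, where $r$ is $s$ times the indicator vector of the group. For each $i$ in the group compute

$$\gamma_i=\nu^{-1}\big((\mathbf F[0]-\mathbf F[r])\mathbf 1\big)_i=\sum_hw_ha_{hi}\,\psi(a_h^Tr).$$

c) If the computed value satisfies $s\gamma_i\le\Omega$, set $s_i=s$ and $r^i=r$. Otherwise remove $i$ from $\mathscr U$.

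Allowing for errors, acceptance implies $s\gamma_i\le2\Omega$ and removal implies $s\gamma_i\ge\Omega/2$. At the end, let $\mathbf C$ be the matrix whose $i$-th column is the $i$-th column of $\mathbf F[r^i]$.

**Lemma 2.** *For all $h$ and $i$,*

$$a_{hi}\,\omega(a_h^Tr^i)\le mZ/s_i,\qquad\sum_hw_ha_{hi}\,\psi(a_h^Tr^i)\le2\Omega/s_i . \tag{7}$$

*Except with probability $O(Z^{-3})$,*

$$S:=\sum_{y_i\ge T}y_i/s_i\le T^3Z^{-12}. \tag{8}$$

Proof. If $s_i=1$, then (7) is obvious. Otherwise it follows from $s_ia_{hi}\le a_h^Tr^i$, from (6) and from the rule of acceptance.

Consider a round with level $s$, conditionally on the preceding rounds. Every $i\in\mathscr U$ satisfies

$$\sum_{h:\,sa_{hi}>1}w_h\,\psi(sa_{hi})\lesssim\Omega . \tag{9}$$

For $s=2$ the sum is negligible. For $s>2$, use the acceptance of $i$ at level $s/2$ and $\psi(v)\lesssim\psi(v/2)$.

Let $\bar\psi_h$ be the expectation of $\psi(a_h^Tr)$ for a fixed group. Rosenthal's inequality [11] states that independent nonnegative variables satisfy

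$$\mathsf E\Big(\sum X_i\Big)^m\le C_m\Big[\Big(\sum\mathsf EX_i\Big)^m+\sum\mathsf EX_i^m\Big].$$

Apply it to $X_i=\min(a_{hi}r_i,Z)$. We have $\psi(a_h^Tr)\lesssim(\sum X_i/Z)^m$ and $\sum\mathsf EX_i\le s/T\le1$. The indices with $sa_{hi}\le1$ contribute at most 1 to $\sum\mathsf EX_i^m$. Therefore

$$\bar\psi_h\lesssim Z^{-m}+\frac1T\sum_{i\in\mathscr U:\,sa_{hi}>1}\psi(sa_{hi}),$$

and (9) gives $\sum w_h\bar\psi_h\lesssim J\Omega/T$.

The other indices join the group of $i$ independently, and $\psi(v+v')\lesssim\psi(v)+\psi(v')$. Hence

$$\mathsf E\gamma_i\lesssim\sum_hw_ha_{hi}\big[\psi(sa_{hi})+\bar\psi_h\big].$$

Multiply by $y_i$ and sum over $i\in\mathscr U$ with $y_i\ge T$. The terms with $u_h\ge2$ give $O(\eta)$ by (3). If $u_h<2$, then $sa_{hi}\le y_ia_{hi}<2$, so $\psi(sa_{hi})$ is negligible. The whole sum is thus $O(\eta+J\Omega/T)$.

An index removed in this round has $1/s_i=2/s\le4\gamma_i/\Omega$. An index never removed has $s_i\ge T/2$. Summing over the rounds, we obtain

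$$\mathsf ES\lesssim M/T+(T^2+J/T)\log T\lesssim T^3Z^{-15}.$$

Markov's inequality gives (8). ∎

**5.** We now define the iteration. Put

$$A_0=T/\theta,\quad\Lambda=\eta Z^{10}T^{-2},\quad x_0=\mathbf 1,\quad G_0=0,\quad b_0=\mu\mathbf 1 .$$

The vector $G_t$ will accumulate gradients, and $b_t$ will record the size of the errors of prediction. Step $t=1,2,\dots$ has three parts.

a) Evaluate $\nabla f_0(x_{t-1})$ and $\mathbf F_t=\mathbf F[x_{t-1}]$. Let $\mathbf C_t$ be the entrywise minimum of $\mathbf F_t$ and $\mathbf C$. For $\alpha\in[0,1]$ and $z\in[0,M]^J$ define

$$d=\frac{\alpha(z-x_{t-1})}{A_{t-1}+\alpha},\qquad\xi=\min(d,Wx_{t-1}),\qquad\chi=d-\xi\ge0,$$

$$\hat g=\nabla f_0(x_{t-1})-\mathbf F_t\xi-\mathbf C_t\chi+\frac{\mu}{x_{t-1}+d},\qquad\pi_i=\frac\Lambda{s_i}\min\Big\{1,\Big(\frac{d_i}{x_{t-1,i}}-1\Big)^+\Big\}.$$

Thus $\hat g$ is Newton's prediction of the gradient of $f_0+\mu\sum\log x_j$ after the move $d$, except that the tested columns are used for the excess $\chi$. The vector $\pi$ penalizes variables that more than double.

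b) Find $\alpha>0$ and $z$ such that

$$z=\min\Big\{M,\ \exp\frac{G_{t-1}+\alpha(\hat g-\pi)}{b_{t-1}}\Big\},\qquad\sum_i\frac{\chi_i}{s_i}\le W, \tag{10}$$

with equality in the second relation if $\alpha<1$.

Such a pair exists. Map $(\alpha,z)$ to the pair consisting of the projection of $\alpha+W-\sum\chi_i/s_i$ onto $[0,1]$ and the right side of the first relation. By Brouwer's theorem this continuous map has a fixed point. There $\alpha\ne0$, since $\alpha=0$ implies $\chi=0$. Attach the index $t$ to all the resulting quantities.

c) Put $A_t=A_{t-1}+\alpha_t$ and $x_t=x_{t-1}+d_t$. Evaluate $g_t=\nabla f_0(x_t)+\mu/x_t$ and put $e_t=g_t-\hat g_t$. Say that the index $i$ *jumps* if $d_{ti}>x_{t-1,i}$. Let $\tilde e_{ti}=0$ if $i$ jumps, and $\tilde e_{ti}=e_{ti}^+$ otherwise. Put

$$b_t=\max(b_{t-1},Z^3e_t),\qquad G_t=G_{t-1}+\alpha_t(\hat g_t-\pi_t+\tilde e_t).$$

Stop when $\sum\alpha_t\ge T$, or after $2T$ steps. The result of the phase is $\bar x=\sum\alpha_tx_t/\sum\alpha_t$. Together with Sect. 4, this takes $O(T\log T)$ evaluations.

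The vectors $A_tx_t=A_{t-1}x_{t-1}+\alpha_tz_t$ are nondecreasing, and $A_t\le A_0+T+1\le A_0/(1-\theta)$. Hence

$$(1-\theta)x_s\le x_t\le M\mathbf 1\qquad\text{for }s\le t, \tag{11}$$

and each index jumps at most $\log_2(2M)\lesssim Z$ times.

**6.** Suppose that (8) holds, and let $n\le2T$ be any step performed. Put

$$D_t=f(x_t)-f(x_{t-1})-\nabla f(x_t)^Td_t\ge0,\qquad E_n=\eta+\max_{t\le n}\Gamma(x_t)+\sum_{t\le n}D_t .$$

We shall estimate $R_n=\sum_{t\le n}\alpha_tg_t^T(y-z_t)$ from both sides. Replacing the evaluated $g_t$ by the exact ones changes $R_n$ negligibly.

**Lemma 3.** *We have*

$$R_n\ge A_n\Gamma(x_n)-A_0\eta+\sum_{t\le n}\alpha_t(\Phi-\Gamma)(x_t)+A_0\sum_{t\le n}D_t-O(T\eta/Z).$$

Proof. Since $\alpha_t(z_t-x_t)=A_{t-1}d_t$ and $\nabla f_0(x_t)^Td_t=\Gamma(x_{t-1})-\Gamma(x_t)-D_t$, the $t$-th term of $R_n$ equals

$$\alpha_t(\Phi-\Gamma)(x_t)+A_t\Gamma(x_t)-A_{t-1}\Gamma(x_{t-1})+A_{t-1}D_t-\mu\sum_j\frac{\alpha_tz_{tj}}{x_{tj}} .$$

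Moreover, $\alpha_tz_{tj}/x_{tj}\le A_t\log\dfrac{A_tx_{tj}}{A_{t-1}x_{t-1,j}}$. So the last terms add up to at most $\mu JA_n\log(2M)\lesssim T\eta/Z$. ∎

**Lemma 4.** *Let $n'$ be the number of steps $t\le n$ with $\alpha_t<1$, and let*

$$Q_t=\alpha_t\big[\tilde e_t^T(2Z^{-3}z_t+2\cdot\mathbf 1)-(e_t-\tilde e_t)^Tz_t\big].$$

*Then*

$$R_n\le\sum_{t\le n}Q_t+O\big(Z\,b_n^T(y+\mathbf 1)\big)+O(T\eta/Z)-\tfrac12A_0\Lambda Wn' .$$

Proof. Fix a coordinate and omit its index. Define

$$U(G,b)=\max_{0\le z\le M}\big[Gz-b(z\log z-z+1)\big].$$

This function is nonincreasing in $b$ and convex in $G$. Its derivative in $G$ is $\min(M,e^{G/b})$, and $U(0,b)=0$. Put $G'=G_{t-1}+\alpha_t(\hat g_t-\pi_t)$. By (10) and convexity,

$$U(G',b_t)\le U(G',b_{t-1})\le U(G_{t-1},b_{t-1})+\alpha_t(\hat g_t-\pi_t)z_t .$$

Since $0\le\tilde e_t\le Z^{-3}b_t$, the derivative at $(G_t,b_t)$ is at most $\exp(Z^{-3})\max(z_t,1)$. Hence

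$$U(G_t,b_t)\le U(G',b_t)+\alpha_t\tilde e_t(z_t+2Z^{-3}z_t+2).$$

Finally, $U(G_n,b_n)\ge G_ny-b_n(y\log M+1)$. Sum over the steps and the coordinates, and use $g_t=(\hat g_t-\pi_t+\tilde e_t)+(e_t-\tilde e_t)+\pi_t$. This gives

$$R_n\le b_n^T(y\log M+\mathbf 1)+\sum Q_t+\sum\alpha_t(e_t-\tilde e_t)^Ty+\sum\alpha_t\pi_t^T(y-z_t).$$

The number $e_{ti}-\tilde e_{ti}$ is positive only when $i$ jumps, and is then at most $b_{ni}$. So the third term is at most $O(Zb_n^Ty)$.

Likewise, $\pi_{ti}>0$ only when $i$ jumps. In that case $z_{ti}\ge\alpha_tz_{ti}\ge A_td_{ti}\ge2T$. Distinguishing $y_i\ge T$ from $y_i<T$, we bound the last term by

$$O(Z\Lambda S)-\tfrac12\sum\alpha_t\pi_t^Tz_t .$$

By (8), $Z\Lambda S\le T\eta/Z$. If $\chi_{ti}>0$, then $\pi_{ti}=\Lambda/s_i$ and $\alpha_tz_{ti}\ge A_0\chi_{ti}$. Thus $\alpha_t\pi_t^Tz_t\ge A_0\Lambda W$ at every step with $\alpha_t<1$. ∎

The next lemma uses the special form of $f$.

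**Lemma 5.** *The following estimates are valid:*

(i) $b_n^T(y+\mathbf 1)\lesssim TZ^{-2}E_n$;

(ii) $\sum_{t\le n}Q_t\le\frac12A_0\sum_{t\le n}D_t+O(TE_n/Z)$.

Proof. For a step $t$ and a term $h$ write, omitting these indices,

$$v=a^Tx_{t-1},\qquad\Delta=a^Td,\qquad\lambda=\sum_ia_i\,\psi(a^Tr^i)\,\chi_i .$$

By (11), $v\ge1-\theta$ and $v+\Delta\ge(1-\theta)v$. Since $\xi\ge-x_{t-1}$, we have $0\le\lambda\le a^T\chi\le\Delta+v$. By (7) and (10),

$$\sum_hw\lambda\le2\Omega W . \tag{12}$$

Define

$$\rho=\nu\omega(v)\Delta-v^{-\nu}+(v+\Delta)^{-\nu},\qquad\rho'=\rho-\nu\omega(v)\lambda,$$

$$\rho''=\nu\omega(v)a^T\xi+\nu\sum_ia_i\,\omega(a^Tr^i)\chi_i-v^{-\nu}+(v+\Delta)^{-\nu}.$$

We have $e_t=\sum_hw\rho\,a-(\mathbf F_t-\mathbf C_t)\chi$. Use $\mathbf C_t\le\mathbf F_t$, $\mathbf C_t\le\mathbf C$, and the inequality $(\omega(v)-\omega(v'))^+\le\omega(v)\psi(v')$. They give

$$\sum_hw\rho'a\le e_t\le\sum_hw\rho\,a,\qquad e_t\le\sum_hw\rho''a . \tag{13}$$

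Errors of evaluation add only negligible terms to (13).

Call the pair $(t,h)$ *moderate* if $\Delta\le6v/\nu$, and put $\beta=v^{-1-\nu}\Delta^2$. Taylor's formula and the definition of $\theta$ give

$$\sum_{h\text{ moderate}}w\beta\le D_t/(12\theta). \tag{14}$$

We have $\rho=\nu\Delta(\omega(v)-\tilde v^{-1-\nu})$ for some $\tilde v$ between $v$ and $v+\Delta$. For a moderate pair it follows, up to a negligible term in the second inequality, that

$$|\Delta\rho|\lesssim Z^2\beta,\qquad v|\rho|\lesssim Z^2v^{-1-\nu}|\Delta|\big(|\Delta|+|v-1|\big). \tag{15}$$

Indeed, the first inequality, and the second for $v\ge2$, follow from (6). For $v<2$, use the fact that $1-\omega(v)$ is negligible. Now (4), (14) and the Cauchy–Schwarz inequality give

$$\sum_{t\le n}\ \sum_{h\text{ moderate}}wv|\rho|\lesssim Z^2T^{1/2}E_n . \tag{16}$$

(i) Call a term *quiet* if $u_h<2$ and $a_h^Tx_n<2$. By (3) and (4), the remaining terms satisfy $\sum w_h(u_h+1)\lesssim E_n$. For these we use $\rho''\lesssim ZW$, which holds at every step by (6), (7), (10) and $a^T\xi\le Wv$.

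For a quiet term, (11) gives $a^Tx_t\le3$ for all $t\le n$. All its pairs are then moderate, and $\rho''\le\rho+\psi(v)a^T\chi$, where the last summand is negligible.

We have $b_n\le\mu\mathbf 1+Z^3\max_{t\le n}e_t^+$. For quiet terms, bound the maximum over $t$ by the sum. The last inequality in (13), together with (16), yields

$$b_n^T(y+\mathbf 1)\lesssim\eta+Z^3\big(ZW+Z^2T^{1/2}\big)E_n\lesssim TZ^{-2}E_n .$$

(ii) Split $\alpha_ta^Tz_t=A_t\Delta+\alpha_tv$ as $\sigma+\tau$, where $\tau$ is the contribution of the indices which jump. Then $\tau\ge0$ and $0\le\sigma\le(A_t+\alpha_t)v$. The first two inequalities in (13) give $Q_t\le\sum_hw_hQ_{th}$, where

$$Q_{th}=\rho^+(2Z^{-3}\sigma+2)+(\rho')^-(\sigma+\tau)-(\rho')^+\tau . \tag{17}$$

Here $s^-=\max(-s,0)$. We distinguish three cases.

1. Let the pair be moderate. By (15), the first summand of (17) is $O(T\beta/Z+v|\rho|)$. For the second, use $(\rho')^-\le\rho^-+\omega(v)\lambda$. If $\Delta\ge0$, then $\rho^-\le3\theta v^{-1-\nu}\Delta$ by (6). If $\Delta<0$, then $\sigma+\tau\le v$. Also $\omega(v)(\sigma+\tau)\lesssim TZ$. Therefore

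$$Q_{th}\le3\theta A_t\beta+O\big(T\beta/Z+v|\rho|+TZ\lambda\big).$$

2. Let $\Delta>6v/\nu$ and $\lambda\le\Delta/2$. Since $\rho^+\le\omega(v)\Delta$ and $2Z^{-3}\sigma+2\le\frac12A_tv$, the first summand is at most $\frac12A_tv\omega(v)\Delta$. On the other hand, $\tau\ge A_t(\Delta-v)\ge\frac12A_t\Delta$, and by (6)

$$\rho'\ge\tfrac12\nu\omega(v)\Delta-v^{-\nu}\ge3v\omega(v)-2v\omega(v).$$

Hence $Q_{th}\le0$.

3. Let $\Delta>6v/\nu$ and $\lambda>\Delta/2$. The same bound shows that the first summand is $O(TZ\lambda)$. Further, $(\rho')^-\le v^{-\nu}+v\omega(v)\lesssim Z$ and $\sigma+\tau\lesssim T\lambda$. Hence $Q_{th}\le O(TZ\lambda)$.

Sum over $h$ and $t$. By (14), the terms $3\theta A_t\beta$ give at most $\frac14\sum A_tD_t\le\frac12A_0\sum D_t$. By (14), (16) and (12), the other terms give

$$O\big(TE_n/Z+Z^2T^{1/2}E_n+T^2Z\Omega W\big)=O(TE_n/Z).\qquad∎$$

Proof of Lemma 1. Combine Lemmas 3, 4 and 5, and note that $\Lambda W=\eta Z^4/T$. For every step $n$ performed,

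$$\frac{A_n}{A_0}\Gamma(x_n)+\frac1{A_0}\sum_{t\le n}\alpha_t(\Phi-\Gamma)(x_t)+\frac12\sum_{t\le n}D_t+\frac{\eta Z^4n'}{2T}\le\eta+O(E_n/Z). \tag{18}$$

All terms on the left are nonnegative, and $E_n$ is nondecreasing in $n$. So $E_n\le4\eta+O(E_n/Z)$, whence $E_n\le5\eta$. The right side of (18) is therefore $(1+O(1/Z))\eta$.

In particular $n'<T$. Thus the iteration stops at some $n$ with $\sum\alpha_t\ge T$, that is, with $A_n/A_0\ge1+\theta$. Using the convexity of $\Gamma$, (18), and $\alpha_t/A_t\le\log(A_t/A_{t-1})$, we get

$$\Gamma(\bar x)\le\big(1+O(1/Z)\big)\frac{\log(1+\theta)}\theta\,\eta\le(1-\theta/4)\eta .$$

In the same way $\Phi(\bar x)\le\eta+2\eta/\theta\le4(1-\theta/4)\eta/\theta$. Passing to the smaller value of $\mu$ can only decrease $\Phi$. This proves Lemma 1, and with it Theorem 1. ∎

**7.** We turn to Theorem 2. The notation of Sect. 3–6 is no longer needed. We shall hide a path in a switching network, in such a way that an evaluation reveals only the switches at which it places appreciable mass.

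Let $N=2^n$ and $k=nB$. The vertices of the network are the pairs $(t,s)$ with $0\le t\le k$ and $s\in\{0,1\}^n$. If $s$ and $s'$ differ exactly in the bit numbered $t$ modulo $n$, then the four edges joining $(t-1,s),(t-1,s')$ to $(t,s),(t,s')$ form a *switch*. In each switch, either the two straight edges or the two crossed edges are *on*. These states are chosen independently and uniformly.

The edges which are on form $N$ disjoint paths. The one starting at a fixed vertex of level 0 is the *main path*. The $k$ layers of switches fall into $B$ consecutive blocks of $n$ layers. Within a block there is exactly one route from a given entry to a given exit, and it is on with probability $1/N$.

**Lemma 6.** *In each of $Q\ge1$ rounds, a player names at most $P$ switches and is told their states. Then the player names at most $P$ vertices of level $k$. If $B\ge2Q$ and $N\ge100P$, these vertices include the end of the main path with probability at most $\frac1{10}$.*

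Proof. We may assume that the player is deterministic, and we may give the player additional information. Call a route *free* if it contains no switch named so far. We maintain a *current* block, initially the first one.

After each round, disclose all states in the current block and inspect the following blocks in order. An inspected block becomes current if at least $N/2$ routes from the entry of the main path are free, and the main path takes one of them. Otherwise the block is *skipped* and its states are disclosed. If the blocks run out, declare the player the winner.

Given the player's information, the exit from the current block is uniform on at least $N/2$ vertices. It is independent of the states in later blocks, and those states act by permutations. Hence a given later vertex lies on the main path with probability at most $2/N$, and a given later switch with probability at most $4/N$. Let $X$ count the switches of the main path that were named while lying beyond the current block. Then $\mathsf EX\le4PQ/N$.

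Suppose that $\phi N$ routes from the entry of an inspected block are free. The main path meets a named switch in this block with conditional probability $1-\phi$, and such a switch is counted in $X$. The block is skipped with conditional probability at most $2(1-\phi)$. No block is inspected twice, so the expected number of skipped blocks is at most $8PQ/N$.

The blocks can run out only if at least $B-Q\ge Q$ of them are skipped. This has probability at most $8P/N$. Otherwise the final guess succeeds with probability at most $2P/N$. ∎

Proof of Theorem 2. We may assume $\delta<\frac14$. Let $R$ be a large integer depending on $\delta,K,q$. The constants below may depend on $R$ and $\nu$. Put

$$Y=J^{\delta/2},\qquad k_0=J^{1/4-\delta/2},\qquad L=C_0k_0^3,\qquad P=\lceil2LY\rceil,$$

where $C_0$ is a large constant. Take $N=2^n\in[100P,200P)$, $B=\lfloor k_0/n\rfloor$ and $Q=\lfloor B/2\rfloor$. For large $J$ we have $(k+1)N\le J$ and $Q\ge J^{1/4-\delta}$. Assign one variable to each vertex. The remaining variables will enter only through $|p|$.

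*The function.* Let $\ell_0,\dots,\ell_R$ be the Lagrange polynomials for the nodes $0,\dots,R$. Put

$$c_{il}=\ell_i(\zeta)\ell_l(-\zeta)+\ell_i(-\zeta)\ell_l(\zeta),\qquad\zeta=1/(2L).$$

Every polynomial $V$ of degree at most $R$ in each of two variables satisfies

$$V(\tfrac12,-\tfrac12)+V(-\tfrac12,\tfrac12)=\sum_{i,l}c_{il}\,V(iL,lL). \tag{19}$$

Each $c_{il}$ is an even polynomial in $\zeta$. Its value at $\zeta=0$ is 2 for $i=l=0$, and 0 otherwise. So we can choose numbers $w_{il}>|c_{il}|$ with $w_{00}=3$ and all others $O(L^{-2})$.

For an edge with endpoints $j,j'$ define

$$f_{\rm off}(p)=\sum_{i,l}w_{il}\,\varphi\big(|p|+L(ip_j+lp_{j'})\big),$$

$$f_{\rm on}(p)=\sum_\pm\varphi\big(|p|\pm\tfrac12(p_j-p_{j'})\big)+\sum_{i,l}(w_{il}-c_{il})\,\varphi\big(|p|+L(ip_j+lp_{j'})\big).$$

Let $j_0,\dots,j_k$ be the vertices of the main path. Let $f$ be the sum of these functions over all edges, according to their states, plus

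$$w_*\,\varphi(|p|+p_{j_0}),\qquad w_*=\nu/(36k^2).$$

This function has the form (1), with strictly positive vectors $a_h$. The sum in (B) lies between 1 and $O(J)$. It does not depend on the states, because every switch has two edges of each kind. Dividing $f$ by this sum, we obtain a function satisfying (B).

*Accuracy requires the end of the path.* On $\mathscr P$ we have

$$0\le\varphi\big(1+L(ip_j+lp_{j'})\big)\le LR(p_j+p_{j'}),$$

and this expression vanishes for $i=l=0$. Each vertex has at most four edges. So all these terms together contribute to $f$ a number in $[0,C_1/L]$, with $C_1$ independent of $C_0$. Choose $C_0$ so large that $(1+C_1)/L\le w_*/(16k)$.

The uniform distribution on the main path gives $f\ge w_*\varphi(1+\frac1{k+1})\ge w_*/(4k)$.

Call a vertex $j$ *loaded* at $p$ if $p_j>1/(LY)$. Suppose that $j_k$ is not loaded, and put $s=p_{j_0}-p_{j_k}$. For $|d|\le1$ we have $\varphi(1+\frac d2)+\varphi(1-\frac d2)\le-\nu d^2/9$. The Cauchy–Schwarz inequality along the main path therefore gives

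$$f(p)\le w_*s-\frac{\nu s^2}{9k}+\frac{1+C_1}L\le\frac{w_*}{8k}.$$

After normalization, the error at such a point is at least a positive constant times $1/(Jk^3)\ge J^{-7/4}$. Hence, for large $J$, the vertex $j_k$ is loaded at every $J^{-2}$-optimal point.

*An evaluation reveals few switches.* Suppose that neither endpoint of an edge is loaded at $p$. A partial derivative of order at most $q$ of $f_{\rm on}-f_{\rm off}$ is the difference of the two sides of (19) for a function

$$V(a,a')=V_0(a,a')\,\varphi^{(q')}(1+ap_j+a'p_{j'}).$$

Here $q'\le q$, and $V_0$ is a product of $q'$ factors, each equal to $1$, $1+a$ or $1+a'$.

Expand $\varphi^{(q')}$ at 1 up to degree $R-q$. By (19), the polynomial part contributes nothing. At all nodes $|ap_j+a'p_{j'}|\le2R/Y$, so the remainder contributes $O(L^qY^{q-R-1})$. There are at most $2J$ edges. For $R$ sufficiently large, the total over all such edges is less than $J^{-K}$.

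An evaluation at $p$ may consequently be answered as follows. Keep the true states of the switches incident with a loaded vertex, set all other switches to straight, and return the exact derivatives of the resulting normalized function. This answer is within the tolerance. It depends on the states of at most $2LY\le P$ switches, which are determined by $p$.

A method with at most $Q$ evaluations is thus a strategy in the game of Lemma 6. Its final guess consists of the loaded vertices of level $k$ in its output. It succeeds with probability at most $\frac1{10}$ over the random states, and hence also for some fixed choice of the states. ∎

**8.** The lower bound does not depend on a malicious choice of errors. Suppose instead that the errors are independent and uniform on $[-J^{-K},J^{-K}]$, and carry out the construction with $K+q+2$ in place of $K$. Add these errors to the true answers and to the answers of Sect. 7. Over $Q$ evaluations, the two resulting distributions differ by $o(1)$ in total variation, so the same conclusion follows.

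Two questions remain open. We have not proved the lower bound for derivatives given as exact real numbers. Nor do we know whether the auxiliary problem (10) can be replaced by a convex program without losing the exponent $\frac14$.

### Summary

A normalized weighted sum of roots or logarithms of nonnegative linear forms is to be maximized on a simplex in $J$ variables. Hájek's allocation problem and the estimation of mixture proportions are of this form. For every $\delta>0$, a randomized method reaches accuracy $\varepsilon$ with probability at least $\frac23$ from $O(J^{1/4}(J/\varepsilon)^\delta)$ evaluations of the gradient and the Hessian, whatever the number of terms and their coefficients. Only evaluations are counted, and errors bounded by a sufficiently high fixed power of $\varepsilon/J$ are allowed. Conversely, for large $J$, every method that sees the function only through derivatives of a fixed order, with errors up to a fixed negative power of $J$, needs more than $J^{1/4-\delta}$ evaluations in the worst case to reach accuracy $J^{-2}$.
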